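# A Short Consistency Proof for Distance Covariance ICA with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In *independent component analysis* (ICA) one observes $X_1,\dots,X_n$ from the model

$$X=AS, \tag{1.1}$$

in which the source $S\in\mathbb R^m$ has independent components and $A$ is an unknown invertible matrix. The target is the unmixing matrix $W_0=A^{-1}$. Sources with infinite variance arise, for example, as disaster shocks in vector autoregressions; see Davis and Ng [6].

A common approach is to prewhiten the data and then minimize a measure of dependence. Chen and Bickel [2] did this with a characteristic function criterion having a finite weight measure, and found that prewhitening can survive heavy tails. Matteson and Tsay [13] used the distance covariance of Székely et al. [15], assuming finite variances. Martinoli et al. [12] obtained its limit distribution under more than four moments. The main result of Davis and Fernandes [4, Theorem 3.2] asserts consistency for stationary ergodic sources with finite means, one of which may have infinite variance.

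We give a short proof of that theorem, together with a necessary correction. Section 3.1 of [4] describes the estimator in two ways, which are not equivalent.

* The text minimizes the criterion over the "acting parameter" space of whitening matrices with normalized rows. For this estimator we prove the theorem under its original hypotheses, with almost sure convergence in place of convergence in probability.
* Formula (3.3) of [4] minimizes first and normalizes afterwards. For this estimator we prove the theorem when all variances are finite or $m=2$. In the remaining case, $m\ge3$ with one infinite variance, **the theorem is false**, and we give a counterexample.

Convergence is understood up to the signs and order of the rows, for a reason explained in Section 3. Our comments concern the January 2022 manuscript [4]. We have not seen the 2026 version cited in [12].

The proof in [4] truncates the frequency domain, applies a uniform convergence theorem of Ranga Rao, and estimates four tail regions for both the sample and the population. It then treats random matrices and matrix square roots separately. We replace these steps by two observations. Distance covariance is built from three means of integrable random functions, so its uniform convergence follows directly from the ergodic theorem. And Gram–Schmidt orthogonalization, with the heavy source placed last, never uses the variance of that source. The proof relies only on Birkhoff's theorem, the integral (2.1) and the Darmois–Skitovich theorem.

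These ingredients have precedents. The Hilbert space representation of distance covariance is in Lyons [11], and the vector-valued ergodic theorem goes back to Mourier [14]. The closest earlier argument is that of Betken and Dehling [1, Theorem 2.5], who derive consistency for a fixed pair of variables from the ergodic theorem in Hilbert space. We apply the idea in a space of continuous functions to obtain uniformity. For other proofs of pointwise consistency see [5], [7] and [10]. The parameter space, and the strategy of finding one admissible sequence that approaches $W_0$, come from [2]. Triangular whitening under infinite variance appears in [6], and the identifiability argument is that of Comon [3].

Section 2 states the uniform law for distance covariance. Section 3 proves consistency and states the counterexample. The Appendix contains two short ancillary proofs, followed by the construction of the counterexample, which the consistency proof does not use.

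## 2 Distance Covariance

**Notation** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the norm of a function space. The $k$th coordinate of $x$ is $x^{(k)}$, and $x^{(k:l)}$ is the block of coordinates $k,\dots,l$. The orthogonal group is $\mathcal O(m)$, and $P$ always denotes a signed permutation matrix. For functions $f,g$ we put $(f\otimes g)(s,t)=f(s)g(t)$.

On $\mathbb R^d$ let $d\omega_d(s)=(c_d|s|^{1+d})^{-1}ds$, where $c_d=\pi^{(1+d)/2}/\Gamma((1+d)/2)$. Then [15, Lemma 1]

$$\int_{\mathbb R^d}(1-\cos\langle s,x\rangle)\,d\omega_d(s)=|x|. \tag{2.1}$$

For integrable random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, the distance covariance is

$$\mathcal I(X,Y)=\int|\phi_{X,Y}(s,t)-\phi_X(s)\phi_Y(t)|^2\,d\omega(s,t),\qquad \omega=\omega_p\times\omega_q,$$

where $\phi$ denotes a characteristic function. It vanishes exactly when $X$ and $Y$ are independent. It is symmetric, is unchanged by orthogonal maps of either argument, and satisfies $\mathcal I(\lambda X,Y)=|\lambda|\,\mathcal I(X,Y)$. The sample version $\mathcal I_n$ is the same functional of the empirical distribution.

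Let $\Phi(x)\in L^2(\omega_d)$ be the function $s\mapsto e^{i\langle s,x\rangle}-1$. By (2.1),

$$\|\Phi(x)-\Phi(x')\|^2=2|x-x'|,\qquad \|\Phi(x)\otimes\Phi(y)\|=2\sqrt{|x||y|}. \tag{2.2}$$

The square root is the reason that first moments suffice. Subtracting constants does not change a covariance, so

$$\mathcal I(X,Y)=\big\|\,\mathbb E[\Phi(X)\otimes\Phi(Y)]-\mathbb E\Phi(X)\otimes\mathbb E\Phi(Y)\,\big\|^2. \tag{2.3}$$

The same formula with sample means gives $\mathcal I_n$. For $M>0$ let $C_M$ be the set of pairs $(U,V)\in\mathbb R^{p\times m}\times\mathbb R^{q\times m}$ with $\|U\|,\|V\|\le M$. The following theorem is proved in the Appendix.

**Theorem 2.1.** *Let $\{S_j\}_{j\ge1}$ be strictly stationary and ergodic in $\mathbb R^m$, with marginal distribution that of $S$, and let $\mathbb E|S|<\infty$. Then $\mathcal I(US,VS)$ is continuous on $C_M$, and*

$$\sup_{(U,V)\in C_M}|\mathcal I_n(US,VS)-\mathcal I(US,VS)|\xrightarrow{a.s.}0.$$

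## 3 Application of Distance Covariance to ICA

The model determines $W_0$ only up to the scale, sign and order of its rows. As in [2] and [4], let $\Omega$ consist of the matrices whose rows have unit length, attain their largest modulus at a positive entry, and are in lexicographic order. Write $[W]_\Omega$ for the result of rescaling and reordering the rows of $W$ to meet these rules, with ties broken arbitrarily. We measure error by

$$\rho(W)=\min_P\|W-PW_0\|.$$

If $[\cdot]_\Omega$ is continuous at $W_0$, then for $W_n\in\Omega$ the statement $\rho(W_n)\to0$ is the same as $W_n\to W_0$. Continuity holds, for example, when each row of $W_0$ has a single entry of largest modulus and the first column has distinct entries.

The minimum over $P$ cannot be dropped for all $W_0\in\Omega$, whatever the estimator. Indeed, both $(1,-1)/\sqrt2$ and its negative satisfy the sign rule, so two different elements of $\Omega$ can unmix the same data.

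The hypotheses of [4, Theorem 3.2] are the following.

**(H)** $X_j=AS_j$ with $W_0=A^{-1}\in\Omega$. The sequence $\{S_j\}_{j\ge1}$ is strictly stationary and ergodic, with marginal distribution that of $S$, and $\mathbb E|S|<\infty$. The components of $S$ are independent and nondegenerate. At most one is normal, and at most one has infinite variance.

We number the sources so that the first $m-1$ have finite variance. This only permutes the unit rows of $W_0$ and does not change $\rho$. Put $\sigma_k^2=\operatorname{Var}S^{(k)}$ and $D=\operatorname{diag}(1/\sigma_1,\dots,1/\sigma_m)$, with $1/\infty=0$.

### 3.1 Prewhitening and the Objective Function

For $B\in\mathbb R^{m\times m}$ let

$$\mathcal J(B)=\sum_{k=1}^{m-1}\mathcal I\big((BS)^{(k)},(BS)^{(k+1:m)}\big), \tag{3.1}$$

and define $\mathcal J_n$ in the same way from $\mathcal I_n$. The objective function at a candidate $W$ is $\mathcal J_n(WA)$, which is computed from $WX_1,\dots,WX_n$.

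Let $\hat\Sigma_X$ and $\hat\Sigma_S$ be the sample covariance matrices. The set of whitening matrices and the acting parameter space are

$$\mathcal W_n=\{O\hat\Sigma_X^{-1/2}:O\in\mathcal O(m)\}=\{W:W\hat\Sigma_XW^T=I\},\qquad \hat\Omega_n=\{[W]_\Omega:W\in\mathcal W_n\}.$$

The two estimators of the Introduction are $\tilde W$ and $[\hat W]_\Omega$, where

$$\tilde W\in\hat\Omega_n,\qquad \mathcal J_n(\tilde WA)\le\inf_{W\in\hat\Omega_n}\mathcal J_n(WA)+o(1), \tag{3.2}$$

$$\hat W\in\operatorname*{arg\,min}_{W\in\mathcal W_n}\mathcal J_n(WA). \tag{3.3}$$

Condition (3.2) covers every exact minimizer, and also allows for an infimum that is not attained.

**Lemma 3.1.** *Under (H), almost surely there are matrices $L_n\to I$ and positive diagonal matrices $D_n\to D$ such that, for large $n$,*

$$\mathcal W_n=\{OD_nL_nW_0:O\in\mathcal O(m)\}.$$

*Proof.* A product of two different sources is integrable, by independence. The ergodic theorem therefore shows that the off-diagonal entries of $\hat\Sigma_S$ tend to $0$ and its diagonal entries tend to $\sigma_k^2\in(0,\infty]$.

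Regress each source on the preceding ones. The coefficient vector for source $k$ is $\beta_k=\Gamma_k^{-1}v_k$, where $\Gamma_k$ is the leading $(k-1)\times(k-1)$ block of $\hat\Sigma_S$ and $v_k$ is the part of column $k$ above the diagonal. Since $\Gamma_k$ has a finite invertible limit and $v_k\to0$, we have $\beta_k\to0$.

Let $L_n$ have rows $(-\beta_k^T,1,0,\dots,0)$, so that $L_n\to I$. The residuals are uncorrelated in the sample. Thus $L_n\hat\Sigma_SL_n^T$ is diagonal, with entries $(\hat\Sigma_S)_{kk}-\beta_k^Tv_k\to\sigma_k^2$. Call this matrix $D_n^{-2}$. Then $D_nL_nW_0\in\mathcal W_n$, and any two whitening matrices differ by an orthogonal factor on the left. □

### 3.2 Consistency of the Estimators

We use the classical fact that $\mathcal J(B)=0$ forces each column of $B$ to have at most one nonzero entry. It is proved in Lemma A.1, where $B$ is allowed to be singular.

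**Theorem 3.2.** *Under (H), the following hold almost surely as $n\to\infty$.*

*(a) $\rho(\tilde W)\to0$.*

*(b) $\min_P\|\hat W-PDW_0\|\to0$. In particular, the normalized rows of $\hat W$ recover every row of $W_0$ that belongs to a source of finite variance.*

*(c) If all variances are finite, or if $m=2$, then $\rho([\hat W]_\Omega)\to0$.*

*Proof.* Fix an outcome at which Lemma 3.1 holds and Theorem 2.1 holds for every term of (3.1) and every integer $M$. Then, along any subsequence,

$$B_n\to B\quad\text{implies}\quad\mathcal J_n(B_n)\to\mathcal J(B). \tag{3.4}$$

(a) Let $W_n=[D_nL_nW_0]_\Omega\in\hat\Omega_n$. Normalization removes $D_n$, and $L_n\to I$, so every limit point of $W_nA$ is a signed permutation matrix. Since $\mathcal J$ vanishes at these matrices, $\mathcal J_n(W_nA)\to0$. Hence $\mathcal J_n(\tilde WA)\to0$.

Let $W$ be a limit point of the bounded sequence $\tilde W$. By (3.4), $\mathcal J(WA)=0$, so each column of $WA$ has at most one nonzero entry. No row of $WA$ is zero, because $W$ has unit rows. Therefore $WA$ has exactly one nonzero entry in each row and column. Since $W$ and $W_0$ both have unit rows, $W=PW_0$.

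(b) Write $\hat W=O_nD_nL_nW_0$. By minimality,

$$\mathcal J_n(O_nD_nL_n)\le\mathcal J_n(D_nL_n)\to\mathcal J(D)=0.$$

Every limit point $O$ of $O_n$ thus satisfies $\mathcal J(OD)=0$. Its first $m-1$ columns are then signed coordinate vectors, and by orthogonality so is the last.

(c) If all variances are finite, $D$ is invertible and we may normalize the rows in (b). If $m=2$, let $\hat w_1,\hat w_2$ be the rows of $\hat W$. Homogeneity and minimality give

$$|\hat w_1||\hat w_2|\,\mathcal J_n([\hat W]_\Omega A)=\mathcal J_n(\hat WA)\le\mathcal J_n(D_nL_n)=\det D_n\cdot\mathcal J_n(L_n).$$

Also $|\hat w_1||\hat w_2|\ge|\det\hat W|=\det D_n\,|\det W_0|$. Hence $\mathcal J_n([\hat W]_\Omega A)\le\mathcal J_n(L_n)/|\det W_0|\to0$. So $[\hat W]_\Omega$ satisfies (3.2), and (a) applies. □

### 3.3 Normalizing after Minimization

The argument in [4] yields the limit in (b), in probability, and then normalizes the rows. When $\sigma_m=\infty$, the last row of $DW_0$ is zero, so this limit does not determine the direction of the corresponding row of $\hat W$. The gap cannot be filled.

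**Theorem 3.3.** *For every $m\ge3$ and every invertible $W_0\in\Omega$, there are a process satisfying (H) and a constant $\eta_0>0$ such that, for any choice of minimizer in (3.3),*

$$\limsup_{n\to\infty}\mathbb P\big(\rho([\hat W]_\Omega)>\eta_0\big)\ge\tfrac12.$$

The proof is in the Appendix. Its mechanism is that whitening shrinks the heavy output to a scale $\varepsilon\to0$. Mixing the first source into that output masks its sample dependence on source $m-1$. This lowers the last term of (3.1) by an amount of order $\varepsilon$, at a cost of only $o(\varepsilon)$ in the other terms.

The example uses serial dependence, as (H) permits. We do not decide whether $[\hat W]_\Omega$ is consistent under the additional assumption that the vectors $S_j$ are i.i.d.

## A Appendix: Proofs

*Proof of Theorem 2.1.* For $x\in\mathbb R^m$, let $F(x)$ be any one of the three functions

$$(U,V)\mapsto\Phi(Ux),\qquad (U,V)\mapsto\Phi(Vx),\qquad (U,V)\mapsto\Phi(Ux)\otimes\Phi(Vx).$$

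By (2.2), $F$ maps $\mathbb R^m$ continuously into the separable Banach space of continuous $L^2$-valued functions on $C_M$, with the supremum norm. Moreover $\|F(x)\|\le1+2M|x|$, so $F(S)$ is Bochner integrable. Given $\delta>0$, there is therefore a finitely valued Borel map $G$ with $\mathbb E\|F(S)-G(S)\|<\delta$. Birkhoff's theorem, applied to $\|F-G\|$ and to the indicators of the level sets of $G$, gives

$$\limsup_{n\to\infty}\Big\|\frac1n\sum_{j=1}^nF(S_j)-\mathbb EF(S)\Big\|\le2\delta\quad a.s.$$

Thus the three sample means in (2.3) converge uniformly on $C_M$ to their expectations, which are continuous functions. Both assertions follow. □

**Lemma A.1.** *Under (H), if $\mathcal J(B)=0$, then each column of $B$ has at most one nonzero entry.*

*Proof.* Let $a$ and $b$ be two different rows of $B$. By (3.1), $\sum_ka_kS^{(k)}$ and $\sum_kb_kS^{(k)}$ are independent. The Darmois–Skitovich theorem [8, Theorem 3.1.1] states that if two linear forms in independent variables are independent, then every variable with a nonzero coefficient in both forms is normal or constant. Hence $a_kb_k\ne0$ for at most one $k$, and that source is normal.

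If there were such a $k$, the joint characteristic function of the two forms would equal the product of the marginal ones times $\exp(-\sigma_k^2a_kb_kst)$. The marginal ones do not vanish near the origin, so this contradicts independence. □

This completes the proof of Theorem 3.2. The rest of the Appendix concerns only the counterexample.

*Proof of Theorem 3.3.* Let $\mu_0$ be the following product law on $\mathbb R^m$. The first $m-1$ coordinates, called light, have a common symmetric density supported in $\{1/2\le|x|\le2\}$, with variance $1$ and characteristic function $\psi$. The last coordinate, called heavy, is symmetric, with

$$\mathbb P(S^{(m)}=0)=\tfrac12,\qquad\mathbb P(|S^{(m)}|>x)=\frac1{2x^2}\quad(x\ge1).$$

This law meets the marginal conditions in (H). Put $g(x)=2\cdot\mathbf 1_{\{x=0\}}-1$, and for $|\gamma|\le1$ define $\mu_\gamma$ by

$$\frac{d\mu_\gamma}{d\mu_0}(x)=1+\frac{\gamma}{m-1}\,g(x^{(m)})\sum_{k<m}\operatorname{sign}x^{(k)}\ \in[0,2]. \tag{A.1}$$

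Both $g$ and the signs have mean zero under $\mu_0$. Hence $\gamma$ affects neither the joint law of the light coordinates nor the law of the heavy one. Since $g$ is even, the covariances between different coordinates remain zero. A subscript $\gamma$ will indicate a quantity computed under $\mu_\gamma$.

Set $\eta=1/50$. Let $E_n$ be the event that some minimizer $\hat B$ of $\mathcal J_n$ over $\{B:B\hat\Sigma_SB^T=I\}$ has the form $P\Lambda C$, where $\Lambda=\operatorname{diag}(\lambda_k)$ is positive and every row of $C-I$ has $\ell^1$ norm at most $\eta$. If $\rho([\hat W]_\Omega)\le\eta_0:=\eta/(\sqrt m\,\|A\|)$, then $E_n$ occurs with $\hat B=\hat WA$. Steps 1–3 prove the following claim, and Step 4 deduces the theorem.

**Claim.** *Fix $0<\delta\le1$. For each $n$, take nonrandom signs $\xi_1,\dots,\xi_n$, possibly depending on $n$, whose average $\gamma$ satisfies $|\gamma|\ge\delta$. If the $S_j\sim\mu_{\xi_j}$ are independent, then $\mathbb P(E_n)\to0$.*

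Note that the average of the laws $\mu_{\xi_j}$ is $\mu_\gamma$.

**Step 1: whitening.** The light parts of the $S_j$ are i.i.d. and bounded, so their sample covariance matrix is $I+O_P(n^{-1/2})$. Their sample covariances with the heavy coordinate are $o_P(1)$ by the weak law of large numbers, since only two laws occur.

Put $\varepsilon=(2/\log n)^{1/2}$. The heavy coordinates are i.i.d., and their sample variance is $\varepsilon^{-2}(1+o_P(1))$. To see this, truncate their squares at $n\log n$. This changes the sample with probability $O(1/\log n)$. The truncated sum has mean asymptotic to $\frac12n\log n$ and variance $O(n^2\log n)$, so Chebyshev's inequality applies.

The construction in Lemma 3.1 now gives

$$D_nL_n=\Delta+o_P(\varepsilon),\qquad\Delta=\operatorname{diag}(1,\dots,1,\varepsilon). \tag{A.2}$$

**Step 2: a lower bound on $E_n$.** On $E_n$ we have $\Lambda C=OD_nL_n$ for an orthogonal $O$, so $\Lambda C\Delta^{-1}=O+o_P(1)$. The last row on the left is a positive multiple of $(\varepsilon C_{m1},\dots,\varepsilon C_{m,m-1},C_{mm})$, so it equals $(0,\dots,0,1)+o_P(1)$. The other entries of the last column are then $o_P(1)$. All rows have length $1+o_P(1)$. Hence, outside an event of probability $o(1)$,

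$$\lambda_m\ge\varepsilon/2,\qquad|\lambda_k-1|\le2\eta,\qquad\lambda_k|C_{km}|\le\varepsilon\qquad(k<m).$$

Put $T=(CS)^{(m)}$ and $Z_k=\lambda_k(CS)^{(k)}$ for $k<m$. At every sample point,

$$|T-S^{(m)}|\le\eta\max(2,|S^{(m)}|),\qquad|Z_k-S^{(k)}|\le7\eta+\varepsilon|S^{(m)}|. \tag{A.3}$$

Whatever $P$ is, one term of $\mathcal J_n(\hat B)$ equals $\lambda_m\mathcal I_n(T,V)$, where $V$ consists of $q\ge1$ of the $Z_k$. This is term $l$ if the heavy output is in position $l<m$, and term $m-1$ if it is in position $m$.

Fix smooth compactly supported functions $G$ on $\mathbb R$ and $F$ on $\mathbb R^q$ as follows. Let $G=1$ on $[-1/4,1/4]$ and $G=0$ outside $[-1/2,1/2]$. Let $F(v)=\operatorname{sign}v^{(1)}$ whenever all coordinates of $v$ have modulus in $[1/4,3]$.

By (A.3), $G(T)=\mathbf 1_{\{S^{(m)}=0\}}$. If $Z_k$ is the first entry of $V$, then $F(V)=\operatorname{sign}S^{(k)}$ except possibly when $|S^{(m)}|>1/(10\varepsilon)$. The exceptions form a proportion $o_P(1)$ of the sample. By (A.1) and Chebyshev's inequality, the empirical covariance of $G(T)$ and $F(V)$ is therefore $\gamma/(2m-2)+o_P(1)$.

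Write $G(x)=\int e^{isx}\hat G(s)\,ds$ and $F(v)=\int e^{i\langle t,v\rangle}\hat F(t)\,dt$, with $\hat G$ and $\hat F$ rapidly decreasing. In terms of the empirical characteristic functions $\phi^n$, the same covariance is

$$\iint\hat G(s)\hat F(t)\big(\phi^n_{T,V}(s,t)-\phi^n_T(s)\phi^n_V(t)\big)\,ds\,dt.$$

By Cauchy–Schwarz, its square is at most a constant times $\mathcal I_n(T,V)$. So there is $c=c(m,\delta)>0$ such that

$$\mathbb P\big(E_n\cap\{\mathcal J_n(\hat B)<c\varepsilon\}\big)\to0. \tag{A.4}$$

**Step 3: a better competitor.** Fix $\tau>0$ and put $R=S^{(m)}+\tau S^{(1)}$. Define the nonrandom matrix $B_*$ by

$$B_*S=(S^{(1)},\dots,S^{(m-1)},\varepsilon R)^T.$$

Let $Q$ be the rotation by the angle $\tau\varepsilon$ in the plane of coordinates $1$ and $m$, oriented so that $Q\Delta=B_*+O(\varepsilon^2)$. Then $B=QD_nL_n$ satisfies the whitening constraint, and $B=B_*+o_P(\varepsilon)$ by (A.2).

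Apply (2.3) to each term of (3.1). By (2.2) and $n^{-1}\sum_j|S_j|=O_P(1)$, replacing $B$ by $B_*$ changes each of the three sample means by $o_P(\sqrt\varepsilon)$. At $B_*$ the first argument of each term is bounded, so by (2.2) the summands have bounded second moments. They are independent Hilbert space variables, so their sample means are within $O_P(n^{-1/2})$ of their $\mu_\gamma$-expectations. Hence

$$\mathcal J_n(B)^{1/2}=\mathcal J_\gamma(B_*)^{1/2}+o_P(\sqrt\varepsilon). \tag{A.5}$$

We first bound the terms of $\mathcal J_\gamma(B_*)$ with $k\le m-2$. Let primes denote an independent copy. The inner products $\langle\Phi(y),\Phi(y')\rangle$ are real by the symmetry of the weight measure, and equal $|y|+|y'|-|y-y'|$ by (2.2). Expanding (2.3) thus gives, for $|X|\le2$,

$$\mathcal I(X,Y)=-\mathbb E\big[a(X,X')\,|Y-Y'|\big].$$

Here $a(x,x')=\langle\Phi(x)-\mathbb E\Phi(X),\Phi(x')-\mathbb E\Phi(X)\rangle$ has mean zero in each argument and satisfies $|a|\le8$.

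Take $X=S^{(k)}$ and $U=S^{(k+1:m-1)}$. These are independent under $\mu_\gamma$, so we may subtract $\mathcal I_\gamma(X,U)=0$. Using $\mu_\gamma\le2\mu_0$, we obtain

$$\mathcal I_\gamma\big(X,(U,\varepsilon R)\big)\le32\,\mathbb E_0\Big[\sqrt{|U-U'|^2+\varepsilon^2|R-R'|^2}-|U-U'|\Big]=o(\varepsilon).$$

The last equality follows by dominated convergence: after division by $\varepsilon$, the integrand is at most $|R-R'|$ and tends to zero, because $U\ne U'$ almost surely.

The remaining term is $\varepsilon\,\mathcal I_\gamma(S^{(m-1)},R)$. Since $m\ge3$, the variable $R$ does not involve $S^{(m-1)}$. Only the summand $k=m-1$ in (A.1) contributes to their dependence, so under $\mu_\gamma$,

$$\phi_{S^{(m-1)},R}(s,t)-\phi_{S^{(m-1)}}(s)\phi_R(t)=\gamma\,\psi(\tau t)\,h(s,t),$$

where

$$h(s,t)=\frac1{m-1}\,\mathbb E_0\big[\operatorname{sign}(S^{(m-1)})e^{isS^{(m-1)}}\big]\,\mathbb E_0\big[g(S^{(m)})e^{itS^{(m)}}\big].$$

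The case $\gamma=1$, $\tau=0$ shows that $h\in L^2(\omega)$. By the Riemann–Lebesgue lemma and dominated convergence,

$$\kappa(\tau):=\int|\psi(\tau t)h(s,t)|^2\,d\omega\to0\qquad(\tau\to\infty).$$

Choose $\tau$ with $\kappa(\tau)<c$. By minimality and (A.5),

$$\mathcal J_n(\hat B)\le\mathcal J_n(B)\le\varepsilon\big(\kappa(\tau)+o_P(1)\big).$$

Together with (A.4), this proves the Claim.

**Step 4: the ergodic process.** We use the familiar fact that ergodic averages can converge arbitrarily slowly (see [9]), and construct the required process directly. The signs in the Claim are arbitrary, so its convergence is uniform in them. Choose $n_r\ge4^r$ such that $\mathbb P(E_{n_r})\le1/r$ for every sequence of $n_r$ signs whose average has modulus at least $2^{-r-1}$.

Take the following mutually independent processes:

* for each $r\ge1$, a stationary Markov chain $\{\zeta^r_j\}$ on $\{-1,1\}$ that changes sign with probability $n_r^{-2}$ at each step;
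* an i.i.d. sequence $\{N_j\}$ with $\mathbb P(N_j=r)=2^{-r}$;
* i.i.d. sequences $S_j^+\sim\mu_1$ and $S_j^-\sim\mu_{-1}$.

Put $\xi_j=\zeta_j^{N_j}$, and let $S_j=S_j^\pm$ according as $\xi_j=\pm1$. Each listed process is mixing in the sense of ergodic theory. So is their product, as one checks on cylinder sets. Hence $\{S_j\}$ is stationary and ergodic. Its marginal law is $(\mu_1+\mu_{-1})/2=\mu_0$, so (H) holds.

Consider the event that $\zeta^r$ is constant up to time $n_r$ and that $N_j=r$ for at least $2^{-r-1}n_r$ indices $j\le n_r$. Its probability tends to $1$, by a union bound and Chebyshev's inequality. On this event write $\sum_{j\le n_r}\xi_j=u+v$, where $v$ is the contribution of those indices, so that $|v|\ge2^{-r-1}n_r$.

Replacing $\zeta^r$ by $-\zeta^r$ preserves the joint law, the event and $u$, while it reverses $v$. Since $\max(|u+v|,|u-v|)\ge|v|$, the average of the signs has modulus at least $2^{-r-1}$ with probability at least $\frac12-o(1)$.

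Given the signs, the $S_j$ are independent with laws $\mu_{\xi_j}$. The choice of $n_r$ therefore gives

$$\mathbb P(E_{n_r}^c)\ge(1-1/r)\big(\tfrac12-o(1)\big),$$

which proves the theorem. □
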